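\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\BC}{{\mathbb C}}
\newcommand{\BR}{{\mathbb R}}
\newcommand{\BZ}{{\mathbb Z}}
\newcommand{\BE}{{\mathbb E}}
\newcommand{\iy}{\infty}
\newcommand{\lb}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\om}{\omega}
\newcommand{\vp}{\varphi}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Rakhmanov and Szeg\H o theorems for the Pfaff $\tau$-functions
of symmetric matrix integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Pfaff $\tau$-functions given by real symmetric matrix integrals,
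and their skew-orthogonal polynomials, for a fixed compactly supported measure
with no smoothness. If the essential support is a finite union of intervals,
on which the density is positive almost everywhere, then every limit of the
normalized $\tau$-functions, as the matrix size grows, is an explicit theta
function. For one interval this gives ratio asymptotics and a central limit
theorem. For any measure with infinite support in $[-1,1]$ we prove the
analogue of Szeg\H o's theorem on the ratio of consecutive $\tau$-functions.
Under Szeg\H o's condition we also obtain strong asymptotics of the polynomials
off $[-1,1]$.
\end{abstract}

\tableofcontents

\setcounter{section}{-1}
\section{Introduction}

Let $\mu$ be a finite positive measure on $\BR$ with compact infinite support,
and let $v$ be the density of its absolutely continuous part. Consider the
integrals
\begin{equation}
\tau_n(\mu)=\frac1{n!}\int_{\BR^n}\prod_{i<j}|x_i-x_j|\,\prod_{i}d\mu(x_i),
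\qquad \tau_0=1.
\label{tau}
\end{equation}
We abbreviate $\tau_n=\tau_n(\mu)$, $\tau_n(f)=\tau_n(e^f\mu)$, and put
$$
\lb_n=\frac{\tau_{n+1}}{\tau_n},\qquad
a_n=\frac{\tau_{n+1}\tau_{n-1}}{\tau_n^2}.
$$
For $\mu=v\,dx$, formula (\ref{tau}) is, up to a constant, an integral over
real symmetric matrices. Adler, Shiota and van Moerbeke \cite{ASvM} showed that
the functions $\tau_{2n}(\sum t_kx^k)$ are {\em Pfaff
$\tau$-functions}\footnote{They are written $\tilde\tau_{2n}(t)$ in
\cite{ASvM}. Formula numbers from that paper refer to the 1999 preprint.}.
Their paper ends with two kinds of examples: these matrix integrals, which solve
the semi-infinite Pfaff lattice, and theta functions, which solve the
bi-infinite one.

Let $\BE_n$ be the expectation for the normalized integrand of (\ref{tau}), and
let $P(z)=\prod(z-x_i)$ and $S(f)=\sum f(x_i)$. The wave functions of the
lattice are the polynomials
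\begin{equation}
q_{2n}(z)=\BE_{2n}P(z),\qquad
q_{2n+1}(z)=\BE_{2n}\bigl[(z+S(x)-\BE_{2n}S(x))P(z)\bigr].
\label{sop}
\end{equation}
They are {\em skew-orthogonal\/} for the form
$\iint p(x)q(y)\sgn(y-x)\,d\mu(x)d\mu(y)$, with skew norms
$\tau_{2n+2}/\tau_{2n}$; see \cite{AHvM,ASvM,Ey}.

This paper is about the behaviour of these objects as $n\to\iy$. For the Toda
lattice and ordinary orthogonal polynomials, the answer is given by the theorems
of Szeg\H o \cite{Sz}, Rakhmanov \cite{Ra}, Denisov \cite{De} and Remling
\cite{Re}, none of which needs any smoothness of $\mu$. Their proofs rest on an
extremal property or on the three-term recurrence. Neither tool is available
for skew-orthogonal polynomials.

The known results in the skew case use the derivative of the weight. There are
explicit formulas for the classical weights \cite{AFNvM}, and saddle point
asymptotics for polynomial potentials \cite{Ey}. Widom's reduction to orthogonal
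polynomials \cite{Wi} and its extensions handle polynomial and analytic
potentials \cite{DG,Sh1}. Loop equations give Gaussian fluctuations for
sufficiently smooth potentials \cite{Jo,BLS}, and theta function asymptotics on
several intervals for analytic ones \cite{Sh2,BG}. To our knowledge, no analogue
of the theorems of Szeg\H o or Rakhmanov has been available for general
measures. We prove such analogues under the classical hypotheses.

Let $E=E_0\cup\dots\cup E_g$ be a union of disjoint compact intervals of
positive length, and let $R$ be the monic polynomial of degree $2g+2$ vanishing
at their endpoints. The hypothesis of Denisov, Rakhmanov and Remling is:
\begin{quote}
(R)\quad $v>0$ almost everywhere on $E$, and every point of
$\supp\mu\setminus E$ is isolated in $\supp\mu$.
\end{quote}
The singular part of $\mu$ on $E$ is arbitrary. Normalize the $\tau$-functions
near the site $N$ by the exponential of a linear function of $j$ and $f$:
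\begin{equation}
T^N_j(f)=\frac{\tau_{N+j}(f)}{\tau_N\,\lb_N^{\,j}}\,e^{-\BE_NS(f)},
\qquad j\ge-N,\quad f\in C^1(\BR).
\label{TN}
\end{equation}
This normalization preserves the bilinear equations of \cite{ASvM}. We call a
limit of $T^N$ along a sequence $N\to\iy$ a {\em right limit}. Our first result
(Theorem~\ref{thm:theta}) is that under (R) every sequence has a subsequence
giving a right limit, and that {\em every right limit is a theta function}:
\begin{equation}
T_j(f)=C\,e^{Q(f)/2}\sum_{\substack{\nu\in\BZ^{g+1}\\|\nu|=j}}
\exp\Bigl(-\tfrac12\,\nu\cdot A\nu+u\cdot\nu+(\nu-\bar\nu)\cdot H(f)\Bigr).
\label{theta}
\end{equation}
Here $|\nu|=\nu_0+\dots+\nu_g$. The measure $\mu$ and the subsequence enter only
through the vector $u\in\BR^{g+1}$. The constant $C$ makes $T_0(0)=1$, and
$\bar\nu$ is the mean of the resulting discrete Gaussian law on $\{|\nu|=0\}$.

The data $A$, $H$, $Q$ depend only on $E$. Call a signed measure $h$ on $E$ a
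{\em charge\/} if $\sqrt{|R|}\,dh/dx$ is real-analytic on $E$. Write
$h(f)=\int f\,dh$ and
$$
U_h(x)=\int\log|x-y|\,dh(y),\qquad I(h,h')=-h'(U_h),\qquad I(h)=I(h,h).
$$
Let $h_k$ be the charge with $h_k(E_l)=\delta_{kl}$ whose potential is constant
on each $E_l$. Then
$$
A_{kl}=I(h_k,h_l),\qquad H(f)=(h_0(f),\dots,h_g(f)),
$$
$$
Q(f)=\sup\{2h(f)-I(h):\ h(E_0)=\dots=h(E_g)=0\}.
$$
The period matrix of the sum in (\ref{theta}) is half that of the curve
$y^2=R(x)$. These are the theta functions found for analytic potentials in
\cite{Sh2,BG}; their Pfaffian Fay identities are studied in \cite{BB}.

For $E=[-1,1]$ the right limit is unique. Put
$$
\vp(z)=z+\sqrt{z^2-1},\qquad d\om=\frac{dx}{\pi\sqrt{1-x^2}}.
$$
Under (R) we then obtain Rakhmanov's theorem in the form
\begin{equation}
a_n\to\frac12,\qquad \frac{q_{2n+2}(z)}{q_{2n}(z)}\to\frac{\vp(z)^2}4,\qquad
\frac{q_{2n+1}(z)}{q_{2n}(z)}\to\sqrt{z^2-1}
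\label{rakh}
\end{equation}
for $z\notin\supp\mu$. We also obtain a central limit theorem for $S(f)$,
$f\in C^1$, whose Hermitian counterpart is due to Breuer and Duits \cite{BD}.

Our second result (Theorems~\ref{thm:sz} and \ref{thm:strong}) is Szeg\H o's
theorem. For {\em every\/} $\mu$ with infinite support in $[-1,1]$,
\begin{equation}
\lim_{n\to\iy}2^n\sqrt n\;\frac{\tau_{n+1}}{\tau_n}
=\sqrt\pi\,\exp\int\log v\,d\om ,
\label{sz}
\end{equation}
where the right hand side is $0$ if the integral is $-\iy$. If the integral is
finite, let $D$ be the outer function on the complement of $[-1,1]$ with
boundary modulus $v$ and $D(\iy)>0$. Then, off $[-1,1]$,
\begin{equation}
\BE_nP(z)=\Bigl(\frac{\vp(z)}2\Bigr)^n\bigl(1-\vp(z)^{-2}\bigr)^{-3/2}\,
\frac{D(\iy)}{D(z)}\,(1+o(1)).
\label{strong}
\end{equation}
We prove (\ref{sz}) and (\ref{strong}) only for measures carried by one
interval, and we do not treat symplectic ensembles.

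The proofs start from a quantity singled out in \cite{ASvM}. By formula (0.6) of
that paper, the odd 2-Toda $\tau$-functions vanish on the Pfaff locus at a rate
proportional to $\BE_{2n}P(z)\cdot\BE_{2n+2}P(z)^{-1}$. We evaluate this product
in terms of the {\em mean sign}
$$
m_n(x)=\BE_n\sgn P(x).
$$
The leading coefficient at $z=\iy$ gives the exact formula
\begin{equation}
\frac{\tau_{n+1}\tau_{n-1}}{\tau_n^2}=\frac14\int_\BR\bigl(1-m_n(x)^2\bigr)dx .
\label{an}
\end{equation}
Thus the function $m_n$ plays the part of a Verblunsky coefficient. In
Section~2 we show that it tends to zero almost everywhere on $\{v>0\}$. In
Sections~3 and 4 this produces the spectral curve and the theta function.
Formula (\ref{an}) also gives a log-concavity in $n$, which replaces the
extremal property in Sections~5 and 6.

Several ingredients come from earlier work. Signs of characteristic polynomials
are used as spin variables by Tribe and Zaboronski \cite{TZ}.
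Theorem~\ref{thm:bil} is a pointwise form of the charged BKP bilinear identity
for (\ref{tau}), for which see \cite{KvdL,vdL}. The rescaling in Section~2 is in
the spirit of \cite{Lu,ELW}. The variance comparison in Lemma~\ref{lem:fkg} is
Newman's \cite{Ne}, and the change of variables in Section~6 follows \cite{Sh3}.

\section{The mean sign and a bilinear identity}

In this section $\mu$ is arbitrary. For all $n\ge0$, even or odd, put
$$
p_n(z)=\BE_nP(z),\qquad r_n(z)=\BE_nP(z)^{-1}.
$$
We use $\sgn0=0$. The $x_i$ are almost surely distinct, so $m_n$ has bounded
variation and equals the mean of its one-sided limits at every point. For two
such functions the rule $d(m\tilde m)=m\,d\tilde m+\tilde m\,dm$ holds, also at
jumps. Moreover $|m_n|\le1$, with $m_n=1$ to the right of $\supp\mu$ and
$m_n=(-1)^n$ to the left.

\begin{lemma}\label{lem:m}
For $n\ge1$,
\begin{equation}
dm_n=\frac{2p_{n-1}}{\lb_{n-1}}\,d\mu,\qquad
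\lb_nr_{n+1}(z)=\int\frac{m_n(x)\,d\mu(x)}{z-x}.
\label{dm}
\end{equation}
The function $m_n$ is orthogonal in $L^2(\mu)$ to all polynomials of degree
$<n$, and all zeros of $p_{n-1}$ are real.
\end{lemma}

\begin{proof}
Separating one variable in (\ref{tau}) gives
\begin{equation}
\BE_n\sum_iF\Bigl(x_i,\frac{P}{\,\cdot-x_i}\Bigr)
=\frac1{\lb_{n-1}}\int\BE_{n-1}\bigl[|P(x)|\,F(x,P)\bigr]d\mu(x),
\label{sep}
\end{equation}
the integrand being zero where $P(x)=0$. Apply this to
$$
d\sgn P=2\sum_i\sgn P'(x_i)\,\delta_{x_i}\qquad\text{and}\qquad
\frac1{P(z)}=\sum_i\frac1{P'(x_i)(z-x_i)}
$$
to get (\ref{dm}). Since $r_{n+1}(z)\sim z^{-n-1}$ at infinity, the
orthogonality follows, and $m_n\mu\ne0$.

Suppose $m_n$ had fewer than $n$ sign changes. Then some non-zero polynomial
$\pi$ of degree $<n$ would satisfy $\pi m_n\ge0$. By orthogonality $m_n\mu$
would be carried by the zeros of $\pi$, and by orthogonality again it would
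vanish. So $m_n$ has at least $n$ sign changes. By (\ref{dm}), $p_{n-1}$ then
has at least $n-1$.
\end{proof}

Let $f$ be analytic in a complex neighbourhood $\Omega$ of $\supp\mu$ and real
on $\Omega\cap\BR$. To the pair $(n,f)$ attach the wave functions
\begin{equation}
\Psi(z)=e^{f(z)}\,\frac{p_{n-1}(z)}{\lb_{n-1}},\qquad
\Psi^*(z)=e^{-f(z)}\lb_nr_{n+1}(z),
\label{wave}
\end{equation}
and the mean sign $m=m_n$, all computed for the measure $e^f\mu$.

\begin{theorem}\label{thm:bil}
Let $\Psi,\Psi^*,m$ belong to $(n,f)$, and let
$\tilde\Psi,\tilde\Psi^*,\tilde m$ belong to $(\tilde n,\tilde f)$, where
$n,\tilde n\ge1$. Then
\begin{equation}
\Psi\tilde\Psi^*+\Psi^*\tilde\Psi-\frac12\int\frac{d(m\tilde m)(x)}{z-x}
\label{bil}
\end{equation}
extends analytically to $\Omega$. It vanishes identically if $f=\tilde f$ and
$|n-\tilde n|\le1$.
\end{theorem}

\begin{proof}
Put $G=e^{-\tilde f}\Psi$. By (\ref{dm}),
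$$
\Psi\tilde\Psi^*-\frac12\int\frac{\tilde m\,dm}{z-x}
=\int\frac{G(z)-G(x)}{z-x}\,\tilde m(x)e^{\tilde f(x)}d\mu(x),
$$
which is analytic in $\Omega$. Add the same formula with the two pairs
exchanged. If $f=\tilde f$ and $|n-\tilde n|\le1$, then (\ref{bil}) is entire
and tends to $0$ at infinity.
\end{proof}

\begin{corollary}
For $n\ge1$, formula (\ref{an}) holds, and
\begin{align}
a_np_{n-1}(z)r_{n+1}(z)&=\frac14\int\frac{1-m_n(x)^2}{(z-x)^2}\,dx,
\label{sq}\\
p_nr_{n+1}+a_na_{n+1}\,p_{n-1}r_{n+2}&=\frac12\int\frac{d(m_nm_{n+1})(x)}{z-x}.
\label{mix}
\end{align}
\end{corollary}

\begin{proof}
Take $\tilde n=n$ and integrate by parts; then take $\tilde n=n+1$. Formula
(\ref{an}) is the coefficient of $z^{-2}$ in (\ref{sq}).
\end{proof}

Fix $K$ with $\supp\mu\subset[-K,K]$. Let $\|\psi\|$ be the sum of the supremum
of $|\psi|$ and the Lipschitz constant of $\psi$ on $[-K,K]$. Functions given
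only near $\supp\mu$ are extended by means of a cutoff.

\begin{lemma}\label{lem:fkg}
There is a constant $C$, depending only on $K$, such that for all $n$ and all
real $\psi$,
$$
|\BE_{n+1}S(\psi)-\BE_nS(\psi)|\le C\|\psi\|,\qquad
\Var_nS(\psi)\le C\|\psi\|^2 .
$$
\end{lemma}

\begin{proof}
The ordered variables $x_1<\dots<x_n$ have density proportional to
$\prod_{i<j}(x_j-x_i)_+$ with respect to $\mu^n$. Each factor is totally
positive of order two. So the FKG inequality \cite{KR} applies: increasing
functions have non-negative covariance.

Given the largest of $n+1$ points, say $y$, the others have the $n$-point law
weighted by the decreasing function $\prod(y-x_i)_+$. Given the smallest, the
weight is increasing. Hence for increasing $\psi$,
$$
\min\psi\le\BE_{n+1}S(\psi)-\BE_nS(\psi)\le\max\psi .
$$
If $\psi$ has Lipschitz constant $L$, then $Lx\pm\psi$ and $Lx$ are increasing.
This gives the first bound. Since $S(Lx+\psi)$ and $S(Lx-\psi)$ have
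non-negative covariance, it also gives $\Var_nS(\psi)\le L^2\Var_nS(x)$.

Finally, put $\delta_k=\BE_{n+1}S(x^k)-\BE_nS(x^k)$. The coefficient of $z^{-3}$
in (\ref{mix}) reads
$$
\Var_nS(x)+\Var_{n+1}S(x)+\delta_1^2+\delta_2+2a_na_{n+1}
=\int x^2d(m_nm_{n+1}).
$$
The right hand side is at most $4K^2$, by integration by parts, and $\delta_2$
is bounded. So $\Var_nS(x)$ is bounded.
\end{proof}

The lemma applies to all the measures $e^{tf}\mu$, with the same constant. Write
$\BE_n^f$ and $\lb_n(f)$ for the quantities attached to $e^f\mu$. Integrating in
$t$, we get
\begin{equation}
\begin{gathered}
|\BE^f_nS(\psi)-\BE_nS(\psi)|\le C\|f\|\,\|\psi\|,\qquad
|\log\lb_n(f)-\log\lb_n|\le C\|f\|,\\
0\le\log\BE_ne^{S(f)}-\BE_nS(f)\le C\|f\|^2 .
\end{gathered}
\label{apriori}
\end{equation}

\section{The mean sign vanishes on the absolutely continuous spectrum}

Polynomials are dense in $L^1(\mu)$ and $|m_n|\le1$. So Lemma~\ref{lem:m} gives
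the weak convergence
\begin{equation}
\int\psi\,m_n\,d\mu\to0\qquad\text{for all }\psi\in L^1(\mu).
\label{weak}
\end{equation}
In this section we improve it to pointwise convergence.

\begin{theorem}\label{thm:van}
If the distribution function of $\mu$ has a finite positive derivative at $\xi$,
then $m_n(\xi)\to0$. In particular $m_n\to0$ almost everywhere on $\{v>0\}$.
\end{theorem}

We shall use Krein's theorem \cite[Lecture 16]{Le}. It says that if a real
entire function $F$ is a quotient of two bounded analytic functions in the upper
half-plane, then $F$ has exponential type
$a=\limsup_{y\to\iy}y^{-1}\log|F(iy)|<\iy$. If $F$ has only real zeros, this
upper limit is a limit, by the Nevanlinna factorization.

\begin{proof}
We may assume that $\xi=0$ and that the derivative is $1$. Suppose that
$\epsilon m_n(0)\ge\delta>0$ along a subsequence, with $\epsilon=\pm1$.

{\em Rescaling.} Let $\chi(x)=(1-|x|)_+$. The average of $\epsilon m_n$ with
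respect to $\chi(x/\eta)d\mu(x)$ is continuous in $\eta$. It tends to
$\epsilon m_n(0)$ as $\eta\to0$, because $0$ is not an atom. For fixed $\eta$ it
tends to $0$ as $n\to\iy$, by (\ref{weak}). So there are $\eta_n\to0$ for which
this average equals $\delta/2$. Put
$$
M_n(x)=\epsilon m_n(\eta_nx),\qquad \mu_n(B)=\frac{\mu(\eta_nB)}{\eta_n},\qquad
G_n(z)=\int\frac{M_n\,d\mu_n}{z-x}.
$$
Then $\mu_n\to dx$ vaguely, and $\mu_n([-r,r])\le Cr$ for all $r>0$. By
Lemma~\ref{lem:m} we have $dM_n=F_n\,d\mu_n$, where $F_n$ is a real polynomial
with real zeros. Formula (\ref{sq}) becomes
$F_nG_n=\frac12\int(1-M_n^2)(z-x)^{-2}dx$, so that
\begin{equation}
|F_n(z)G_n(z)|\le\frac\pi{2\im z}\qquad(\im z>0).
\label{FG}
\end{equation}

{\em Compactness.} Along a subsequence, $M_n\mu_n\to M\,dx$ vaguely, where
$|M|\le1$ and $\int\chi M\,dx=\delta/2$. By the linear growth of $\mu_n$,
$$
G_n(z)-\re G_n(i)\to\int\Bigl(\frac1{z-x}+\frac x{1+x^2}\Bigr)M(x)\,dx
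$$
locally uniformly in the upper half-plane. The imaginary part of the limit is
$-\pi$ times the Poisson integral of $M$, so it is not identically zero. Along a
further subsequence, $G_n$ therefore tends either to $\iy$ or to an analytic
function $G\not\equiv0$.

In both cases, (\ref{FG}) and the maximum principle show that $F_n$ is locally
bounded in the upper half-plane. Since $|F_n(x+iy)|$ increases with $|y|$, it is
locally bounded in $\BC$. Pass to a limit $F$, and let $M_n(0)$ converge. Then
$M_n\to M$ locally uniformly on $\BR$, where $M$ is entire, $M'=F$ and
$M(0)\ge\delta$. As $\int\chi M\,dx=\delta/2$, the function $M$ is not constant.
So $F\not\equiv0$, the limit $G$ is finite, and (\ref{FG}) holds for $FG$.

{\em Identification of the limit.} For $\im z\ge1$ we have
$G(z)=O(\log(2+|z|))$. By (\ref{FG}), $F(z+i)$ is therefore a quotient of
bounded analytic functions in the upper half-plane. The same holds for $F$,
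because $|F(z)|\le|F(z+i)|$ there. By Krein's theorem $F$ has a finite
exponential type $a\ge0$, and $\log|F(iy)|=ay+o(y)$. As $|M|\le1$ on $\BR$, it
follows that $|M(z)|\le e^{a|\im z|}$.

By (\ref{FG}), $\log|G(iy)|\le-ay+o(y)$. The Phragm\'en--Lindel\"of principle,
applied to the bounded function $z^{-1/2}G(z)$, gives
$e^{-iaz}G(z)=O(|z|^{1/2})$ for $\im z\ge1$. Moving the path of integration to
$\BR+2i$ shows that $G$ is entire and that
$$
G(z)=-2\pi iM(z)+O(\log(2+|z|))\qquad\text{for }\im z\le1 .
$$
So $e^{-iaz}G(z)=O(1+|z|^{1/2})$ in the whole plane. Hence $G=\gamma e^{iaz}$
with $\gamma\ne0$, and $M(x)=-\pi^{-1}\im(\gamma e^{iax})$. Since $M$ is not
constant, $a>0$. But then
$$
F(iy)G(iy)\to-\frac{a|\gamma|^2}{2\pi}\ne0\qquad(y\to\iy),
$$
contradicting (\ref{FG}).
\end{proof}

\section{Equations satisfied in the limit}

In this section and the next we assume (R). It then holds for $e^f\mu$ as well,
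for every continuous $f$. By (\ref{an}) and Theorem~\ref{thm:van}, the numbers
$a_n$ are bounded away from $0$ and $\iy$.

Let Greek indices stand for pairs $\al=(j,f)$, with $j\in\BZ$ and $f$ as in
(\ref{wave}). Let $\Psi_\al,\Psi^*_\al,m_\al$ be attached to $(N+j,f)$. We have
$$
|p_n(z)|\le\BE_ne^{S(\psi)},\qquad|r_n(z)|\le\BE_ne^{-S(\psi)},\qquad
\psi=\log|z-\cdot|.
$$
So Lemma~\ref{lem:fkg} and (\ref{apriori}) show that the products
$\Psi_\al\Psi^*_\beta$ are locally bounded in $\Omega\setminus\supp\mu$ as
$N\to\iy$. Given finitely many indices, we can thus pass to a subsequence along
which all the limits
$$
X^\pm_{\al\beta}=\lim\,(\Psi_\al\Psi_\beta^*\pm\Psi_\al^*\Psi_\beta)
$$
exist. We may also assume that $N$ has fixed parity, and that each $m_\al$
converges on $\BR\setminus\supp\mu$, where it is locally constant.

Let $J$ run through the $g+2$ components of $\BR\setminus E$. Choose in each $J$
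a point outside $\supp\mu$, and outside $[-K,K]$ if $J$ is unbounded. Let
$c_\al^J$ be the limit of $m_\al$ at that point. For $J=(s,t)$ put
$$
e_J(z)=-\int_J\frac{dx}{(z-x)^2}=\frac1{z-s}-\frac1{z-t},
$$
omitting the term of an infinite endpoint. Every $e_J$ is negative in the
interior of $E$. We take the branch $\sqrt R\sim z^{g+1}$ on $\BC\setminus E$.

\begin{theorem}\label{thm:curve}
Under (R), the functions
$$
X^+_{\al\beta}-\frac12\sum_Jc^J_\al c^J_\beta\,e_J
\qquad\text{and}\qquad \sqrt R\,X^-_{\al\beta}
$$
extend analytically to $\Omega$.
\end{theorem}

\begin{proof}
At an atom $y\notin E$ we have $m_\al(y)\to0$, by (\ref{weak}). So the limits of
$m_\al$ on the two sides of $y$ are opposite. Consequently
$m_\al m_\beta\to c^J_\al c^J_\beta$ almost everywhere on $J$. By
Theorem~\ref{thm:van}, $m_\al m_\beta\to0$ almost everywhere on $E$. For
non-real $z$ we get
$$
\int\frac{d(m_\al m_\beta)}{z-x}=-\int\frac{m_\al m_\beta\,dx}{(z-x)^2}
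\to\sum_Jc^J_\al c^J_\beta\,e_J(z).
$$
The left hand side is locally bounded off $\supp\mu$, as one sees by inserting a
cutoff before integrating by parts. So the functions (\ref{bil}) are locally
bounded in $\Omega$, by the maximum principle. This proves the first assertion.

For the second we use the algebraic identity
\begin{equation}
X^-_{\al\beta}X^-_{\gamma\delta}
=X^+_{\al\delta}X^+_{\beta\gamma}-X^+_{\al\gamma}X^+_{\beta\delta}.
\label{gram}
\end{equation}
Take first $(\gamma,\delta)=(\al,\beta)$. The double poles at the endpoints of
$E$ cancel on the right, so $R\,(X^-_{\al\beta})^2$ is analytic in $\Omega$.

Now take $\gamma=(0,0)$ and $\delta=(1,0)$, passing to a further subsequence.
For these indices (\ref{bil}) vanishes, so (\ref{gram}) gives
$$
(X^-_{\gamma\delta})^2=-\frac14\sum_{J<J'}
\bigl(c^J_\gamma c^{J'}_\delta-c^{J'}_\gamma c^J_\delta\bigr)^2e_Je_{J'} .
$$
For the two unbounded components the bracket equals $\pm2$. Hence
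$(X^-_{\gamma\delta})^2<0$ throughout the interior of $E$. The function
$X^-_{\gamma\delta}$ takes conjugate values at conjugate points. Its two boundary
values on $E$ are therefore imaginary and opposite, like those of $\sqrt R$.

So $\sqrt R/X^-_{\gamma\delta}$ is analytic across the interior of $E$. By
(\ref{gram}), so is $\sqrt R\,X^-_{\al\beta}$. Its remaining singularities form
a countable closed set, and they are removable because its square is analytic.
\end{proof}

We need two classical facts about charges. First, the Cauchy transform of a
charge has the form $W_1+W_2/\sqrt R$ with $W_1,W_2$ analytic near $E$. On $E$
we have $U_h'=W_1$, so $U_h|_E$ is real-analytic.

Second, for real-analytic $f$ on $E$, there is a unique charge with prescribed
masses $h(E_k)$ such that $U_h+f$ is constant on each $E_k$. Its Cauchy
transform is
$$
\frac1{\sqrt{R(z)}}\Bigl(\pi(z)+\frac1{2\pi i}\oint_E
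\frac{f'(\zeta)\sqrt{R(\zeta)}}{\zeta-z}\,d\zeta\Bigr),\qquad\deg\pi\le g,
$$
with $z$ outside the contour. The $g+1$ masses determine the $g+1$ coefficients
of the polynomial $\pi$, because $I$ is positive definite on charges of total
mass zero.

\begin{theorem}\label{thm:shift}
Assume (R). Let $h$ be a charge with $h(E_k)\in\BZ$ for all $k$, and put
$d=h(E)$. Let $U$ be real-analytic near $\supp\mu$ and equal to $U_h$ on $E$.
Put $W_n(f)=\tau_{n+d}(f-U)/\tau_n(f)$. Then for every real $f\in C^1$,
$$
\frac{W_{n}(0)}{W_{n-1}(0)}\to1,\qquad\frac{W_n(f)}{W_n(0)}\to e^{h(f)} .
$$
\end{theorem}

\begin{proof}
The function $B(z)=\exp\int\log(z-y)\,dh(y)$ is single-valued and zero-free on
$\BC\setminus E$. It is real on $\BR\setminus E$, and $B(z)\sim z^d$ at
infinity. The boundary values of $b=Be^{-U}$ on $E$ are continuous, unimodular
and conjugate to each other. Hence $b+b^{-1}$ and $(b-b^{-1})/\sqrt R$ are
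analytic near $\supp\mu$. At the endpoints of $J$, the value of $b$ is the sign
of $B$ on $J$.

Let $\Psi$ belong to $(n,f)$ and $\tilde\Psi$ to $(n+d-1,\tilde f)$, with $f$
and $\tilde f$ analytic. We claim that, on a contour around $\supp\mu$,
\begin{equation}
\frac1{2\pi i}\oint\bigl(b\,\Psi\tilde\Psi^*+b^{-1}\Psi^*\tilde\Psi\bigr)dz\to1 .
\label{twist}
\end{equation}
Indeed, every subsequential limit of the integrand has the form
$$
\tfrac12(b+b^{-1})X^++\tfrac12(b-b^{-1})X^- .
$$
By Theorem~\ref{thm:curve} the second term is analytic. In the first term, the
residues at the two ends of a bounded gap cancel. The two unbounded gaps
contribute $\frac12$ and $-\frac12(-1)^d(-1)^n(-1)^{n+d-1}=\frac12$. This proves
(\ref{twist}).

Take $\tilde f=f-U$. Then both terms in (\ref{twist}) extend analytically to
$\BC\setminus\supp\mu$. The second is $O(z^{-3})$. The first is asymptotic to
$z^{-1}\lb_{n+d-1}(f-U)/\lb_{n-1}(f)$. Hence $W_n(f)/W_{n-1}(f)\to1$.

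Next take $\tilde f=f-U+\ell_w$, where $\ell_w(x)=\log(w-x)$ and $w>K$. Now both
terms are $O(z^{-2})$. The only singularity outside the contour is a simple pole
of the first term at $w$. So the left hand side of (\ref{twist}) equals
$$
B(w)\,\frac{\tau_{n-1}(f+\ell_w)}{\tau_n(f)}\cdot
\frac{\tau_{n+d}(f-U)}{\tau_{n+d-1}(f-U+\ell_w)}
=e^{h(\ell_w)}\frac{W_n(f)}{W_{n-1}(f+\ell_w)} .
$$
Thus $W_n(f+\ell_w)/W_n(f)\to e^{h(\ell_w)}$ for all analytic $f$. This proves
the theorem for $f$ in the additive group generated by the $\ell_w$.

The closure of this group in $C^1[-K,K]$ contains
$c/(w-x)=\lim_kk(\ell_{w+c/k}-\ell_w)$ for all real $c$ and all $w>K$. Expanding
in $1/w$, we see that it contains all polynomials, so it is the whole space.
Finally, the derivative of $\log W_n$ in the direction $\psi$ is
$\BE^{f-U}_{n+d}S(\psi)-\BE_n^fS(\psi)$. By Lemma~\ref{lem:fkg} and
(\ref{apriori}), this is $O(\|\psi\|)$ uniformly in $n$ and $f$. The result
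therefore extends to all $f\in C^1$.
\end{proof}

\section{Right limits are theta functions}

\begin{theorem}\label{thm:theta}
Assume (R). Every sequence $N\to\iy$ has a subsequence along which $T^N_j(f)$
converges for all $j\in\BZ$ and all complex-valued $f\in C^1[-K,K]$, uniformly
on compact sets of $f$. Every such limit has the form (\ref{theta}) for some
$u\in\BR^{g+1}$.
\end{theorem}

\begin{proof}
First let $f$ be real. The numbers $T^N_j(0)$ are products of powers of the
$a_n$, so they are bounded away from $0$ and $\iy$. By Lemma~\ref{lem:fkg} and
(\ref{apriori}), the functions $\log T^N_j$ are Lipschitz on bounded subsets of
$C^1[-K,K]$, uniformly in $N$. This gives a convergent subsequence, with a
positive continuous limit $T_j$. By Theorem~\ref{thm:shift}, for $h$, $U$, $d$
as in that theorem,
\begin{equation}
T_{j+d}(f-U)=T_d(-U)\,e^{h(f)}\,T_j(f).
\label{quasi}
\end{equation}
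We now solve this equation.

{\em Locally constant functions.} Cut $\BR$ at points outside $\supp\mu$ into
intervals $I_k\supset E_k$. Identify $s\in\BR^{g+1}$ with the function equal to
$s_k$ on $I_k$. Let ${\bf n}$ be the random vector counting the points in the
$I_k$. Choose integer vectors ${\bf n}^N$ with $|{\bf n}^N|=N$ such that
$\bar\nu^N=\BE_N{\bf n}-{\bf n}^N$ is bounded. Sorting the configurations by
$\nu={\bf n}-{\bf n}^N$ gives
$$
T^N_j(s)=\sum_{|\nu|=j}\pi^N(\nu)\,e^{s\cdot(\nu-\bar\nu^N)},\qquad
\pi^N(\nu)\ge0 .
$$
These sums are bounded in $N$ for every $s$, so their tails are uniformly small.
Along a further subsequence, we obtain the same formula for $T_j(s)$, with limits
$\pi(\nu)$ and $\bar\nu$.

Apply (\ref{quasi}) to $h=\sum\kappa_kh_k$ and $U=-A\kappa$, where
$\kappa\in\BZ^{g+1}$. Comparing coefficients gives
$\pi(\nu+\kappa)e^{\nu\cdot A\kappa}=c(\kappa)\pi(\nu)$, with $c(\kappa)>0$
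independent of $\nu$. So every translation multiplies
$\pi(\nu)e^{\nu\cdot A\nu/2}$ by a positive constant. Therefore
$$
\pi(\nu)=C\exp\bigl(-\tfrac12\nu\cdot A\nu+u\cdot\nu\bigr).
$$
By construction, $\pi$ restricted to $\{|\nu|=0\}$ has total mass $1$ and mean
$\bar\nu$. Since $H(s)=s$, this is (\ref{theta}) for $f=s$.

{\em General functions.} Let $f$ be a real polynomial. There is a charge $h$
with all masses zero such that $U_h+f$ equals some $s\in\BR^{g+1}$ on $E$. Put
$U=s-f$. Then $Q(f)=I(h)$. Also $H(f)=s$, because $h_k(U_h)=h(U_{h_k})=0$.

Equation (\ref{quasi}) applies to all real multiples of $h$, and gives
$$
T_0(-(t+t')U)=T_0(-tU)\,T_0(-t'U)\,e^{tt'I(h)} .
$$
So $\log T_0(-tU)-t^2I(h)/2$ is continuous and additive in $t$, hence linear. It
is zero, since $T_0\ge1$ by Jensen's inequality. Using (\ref{quasi}) once more,
with $h(s)=0$, we get $T_j(f)=e^{Q(f)/2}T_j(s)$. This is (\ref{theta}). Both
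sides are continuous on $C^1$, so the formula holds for all real $f\in C^1$.

For complex $f$ we have $|T^N_j(f)|\le T^N_j(\re f)$. Vitali's theorem gives
convergence on each complex line $f_1+\zeta f_2$ with $f_1,f_2$ real. Cauchy's
estimates give uniformity on compact sets.
\end{proof}

For $j=0$ the theorem is a limit theorem for linear statistics. Along the
subsequence, for real $f\in C^1$, the variable $S(f)-\BE_NS(f)$ converges in law
to the sum of two independent variables. One is a centred Gaussian of variance
$Q(f)$. The other is $(\nu-\bar\nu)\cdot H(f)$, where $\nu$ is a discrete
Gaussian.

\begin{corollary}\label{cor:rakh}
Assume (R) with $E=[-1,1]$. Let $f\in C^1$ be real, and write
$f(\cos\theta)=\sum_{k\ge0}f_k\cos k\theta$. As $n\to\iy$:
\begin{itemize}
\item[(i)] $S(f)-\BE_nS(f)$ converges in law to a centred Gaussian of variance
$\frac12\sum kf_k^2$;
\item[(ii)] $\lb_n(f)/\lb_n\to e^{\om(f)}$, and both $\log(\tau_n(f)/\tau_n)$
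and $\BE_nS(f)$ are $n\om(f)+o(n)$;
\item[(iii)] $p_{n+1}/p_n\to\vp/2$ and (\ref{rakh}) holds, locally uniformly on
$\BC\setminus\supp\mu$.
\end{itemize}
\end{corollary}

\begin{proof}
We use the expansion
\begin{equation}
\log(z-\cos\theta)=\log\frac{\vp(z)}2-2\sum_{k\ge1}\frac{\cos k\theta}{k\,\vp(z)^k}.
\label{cheb}
\end{equation}
It gives $h_0=\om$, $A=\log2$ and $Q(f)=\frac12\sum kf_k^2$. The condition
$T_1(0)=1$ determines $u$. So along the full sequence,
$$
T^N_j(f)\to2^{-j(j-1)/2}\exp\bigl(j\om(f)+Q(f)/2\bigr).
$$
This gives (i), the first part of (ii), and $a_N=T^N_{-1}(0)\to\frac12$. The
rest of (ii) follows by summation and (\ref{apriori}).

For (iii), let $\ell_z$ be a branch of $\log(z-x)$ near $\supp\mu$. By
(\ref{cheb}),
$$
\frac{p_{N+1}(z)}{p_N(z)}=\frac{T^N_1(\ell_z)}{T^N_0(\ell_z)}\to\frac{\vp(z)}2,
$$
$$
\frac{q_{2n+1}(z)}{q_{2n}(z)}
=z+\frac{d}{dt}\log T^{2n}_0(\ell_z+tx)\Bigr|_{t=0}
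\to z-\frac1{\vp(z)}=\sqrt{z^2-1}.
$$
\end{proof}

\section{Szeg\H o's theorem for the $\tau$-functions}

In this section and the next, $\supp\mu\subset[-1,1]$, and $\|\cdot\|_2$ is the
norm of $L^2([-1,1],dx)$. Formula (\ref{an}) now reads
\begin{equation}
2^n\lb_n=\mu(\BR)\prod_{k=1}^n\Bigl(1-\tfrac12\|m_k\|_2^2\Bigr).
\label{prod}
\end{equation}
In particular $2^n\lb_n$ is decreasing.

A superscript $0$ refers to Lebesgue measure on $[-1,1]$. By Lemma~\ref{lem:m},
on this interval $m^0_n$ is a polynomial of degree $n$, orthogonal to lower
degrees, with $m_n^0(1)=1$. So it is the Legendre polynomial, and
$\|m_n^0\|_2^2=2/(2n+1)$. Also $p^0_n$ is the monic multiple of $(m^0_{n+1})'$.
Wallis' formula and the asymptotics of Legendre polynomials
\cite[Theorem 8.21.1]{Sz} give
\begin{equation}
2^n\lb^0_n\sim\sqrt{\pi/n},\qquad
p^0_n(z)\sim(\vp/2)^n(1-\vp^{-2})^{-3/2},
\label{leg}
\end{equation}
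the latter locally uniformly off $[-1,1]$.

By (\ref{sep}), the mean counting measure of the $x_i$ is $\rho_n=k_n\mu$, where
$k_n(x)=\BE_{n-1}|P(x)|/\lb_{n-1}$.

\begin{lemma}\label{lem:dens}
If $\mu$ is $\om$ or Lebesgue measure on $[-1,1]$, then $\rho_n\le Cn\om$, and
$\rho_n(\psi)/n\to\om(\psi)$ for every $\psi\in L^1(\om)$.
\end{lemma}

\begin{proof}
For $|y|<1$, the function $K_y(x)=\BE_{n-1}[P(x)\sgn P(y)]/\lb_{n-1}$ is a
polynomial of degree $<n$, and $K_y(y)=k_n(y)$. By (\ref{sep}),
$$
d_x\BE_n[\sgn P(x)\sgn P(y)]=2\sgn(y-x)K_y(x)\,d\mu(x).
$$
So the integral of $K_y\,d\mu$ over any interval is at most $2$ in absolute
value.

For $\mu=dx$, Bernstein's inequality applied to a primitive of $K_y$ gives
$|K_y(x)|\le2n(1-x^2)^{-1/2}$. For $\mu=\om$, apply the trigonometric Bernstein
inequality to a primitive of $K_y(\cos\theta)-\om(K_y)$; this gives
$|K_y|\le Cn$. The last assertion follows from these bounds and
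Corollary~\ref{cor:rakh}(ii).
\end{proof}

\begin{theorem}\label{thm:sz}
Formula (\ref{sz}) holds for every finite positive measure with infinite support
contained in $[-1,1]$.
\end{theorem}

\begin{proof}
Write $\mu=w\om+\mu_s$ with $\mu_s$ singular. We first show that
\begin{equation}
\frac1n\log\frac{\tau_n(\mu)}{\tau_n(\om)}\to\om(\log w)\in[-\iy,\iy).
\label{ces}
\end{equation}
Let $\rho_n=k_n\om$ refer to the measure $\om$. By Jensen's inequality, the left
hand side is at least $\rho_n(\log w)/n$. Lemma~\ref{lem:dens} then gives the
lower bound in (\ref{ces}).

For the upper bound, note that $\tau_n(\sigma)$ is the volume of the zonoid
$$
\Bigl\{\int(1,x,\dots,x^{n-1})\,\psi\,d\sigma:\ 0\le\psi\le1\Bigr\}\subset\BR^n
$$
\cite[Section 5.3]{Sch}. Sums of measures correspond to Minkowski sums. So the
Brunn--Minkowski inequality gives
$$
\tau_n(\om+t\sigma)^{1/n}\ge\tau_n(\om)^{1/n}+t\,\tau_n(\sigma)^{1/n}
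\qquad(t\ge0).
$$
Differentiating at $t=0$, we get
\begin{equation}
\Bigl(\frac{\tau_n(\sigma)}{\tau_n(\om)}\Bigr)^{1/n}\le\frac1n\int k_n\,d\sigma .
\label{mink}
\end{equation}

Since $\tau_n$ increases with the measure, we may replace $\mu$ by
$\mu+\varepsilon\om$ and let $\varepsilon\to0$ at the end. Then (R) holds. Take
$\sigma=e^{-f}\mu$ with $f\in C^1$. By Corollary~\ref{cor:rakh}(ii),
Lemma~\ref{lem:dens} and (\ref{mink}), the upper limit in (\ref{ces}) is at most
$$
\om(f)+\log\Bigl(\int e^{-f}w\,d\om+C\int e^{-f}d\mu_s\Bigr).
$$
By approximation, this bound holds for all bounded Borel functions $f$. Let
$f=t$ on an $\om$-null set carrying $\mu_s$, and $f=\min(\log w,t)$ elsewhere.
As $t\to\iy$ the bound tends to $\om(\log w)$. This proves (\ref{ces}).

Subtracting (\ref{ces}) for Lebesgue measure gives
\begin{equation}
\frac1n\log\frac{\tau_n}{\tau_n^0}\to\om(\log v).
\label{ces0}
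\end{equation}
Put $y_n=\log(2^n\lb_n)$ and $L=\log\sqrt\pi+\om(\log v)$. By (\ref{leg}) and
(\ref{ces0}), the Ces\`aro means of $y_n+\frac12\log n$ tend to $L$. By
(\ref{prod}), $y_n$ is decreasing.

Suppose $L$ is finite. Then $y_n$ lies between the averages of $y_k$ over
$n\le k\le(1+\delta)n$ and over $(1-\delta)n\le k\le n$. Letting $n\to\iy$ and
then $\delta\to0$ gives $y_n+\frac12\log n\to L$. If $L=-\iy$, the same
conclusion follows from $y_n\le\frac1n\sum_{k=1}^ny_k$.
\end{proof}

By (\ref{prod}), for a probability measure the theorem takes a form parallel to
Verblunsky's version of Szeg\H o's theorem:
$$
\lim_{n\to\iy}\sqrt{\frac n\pi}\,\prod_{k=1}^n\Bigl(1-\tfrac12\|m_k\|_2^2\Bigr)
=\exp\int\log v\,d\om .
$$

\section{Strong asymptotics of the skew-orthogonal polynomials}

\begin{theorem}\label{thm:strong}
Let $\supp\mu\subset[-1,1]$ and $\log v\in L^1(\om)$. Then (\ref{strong}) holds
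locally uniformly on $\BC\setminus[-1,1]$.
\end{theorem}

Since $q_{2n}=p_{2n}$, this and (\ref{rakh}) give the asymptotics of all the
polynomials (\ref{sop}). The proof uses two lemmas, in which the hypotheses of
the theorem are in force. Let $\om_z$ be the harmonic measure of $[-1,1]$ at
$z$, so that $\log|D(z)|=\om_z(\log v)$.

\begin{lemma}\label{lem:normal}
The functions $p_n(z)(2/\vp(z))^n$ are locally bounded on $\BC\setminus[-1,1]$,
uniformly in $n$.
\end{lemma}

\begin{proof}
By (\ref{prod}) and Theorem~\ref{thm:sz},
\begin{equation}
\sum_{n\le k\le2n}\|m_k\|_2^2\le C .
\label{block}
\end{equation}
Choose $l$ with $n<l\le2n$ and $\|m_l\|_2^2\le C/n$. For $s\ge1$, the subset of
$[-1,1]$ where $|m_l|>s/\sqrt n$ has Lebesgue measure at most $C/s^2$. The
function $m_l$ has at most $l$ intervals of monotonicity. So the integral of
$|m_l'|$ over the set where $|m_l|\le s/\sqrt n$ is at most $4s\sqrt n$. Hence
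the set where $|m_l'|>s^3\sqrt n$ has measure $O(s^{-2})$.

It follows that $\log^+(|m_l'|/\sqrt n)$ is bounded in $L^4(dx)$, and so in
$L^1(\om)$. Now $m_l'=2p_{l-1}v/\lb_{l-1}$ almost everywhere, and
$\lb_{l-1}=O(2^{-l}n^{-1/2})$. Since $\log v\in L^1(\om)$, we get
$\om(\log^+|2^{l-1}p_{l-1}|)\le C$. By subharmonicity,
$$
\log\bigl|p_{l-1}(z)(2/\vp(z))^{l-1}\bigr|\le\om_z(\log^+|2^{l-1}p_{l-1}|),
$$
and the right hand side is locally bounded.

It remains to pass from $l-1$ to $n$. Put
$\varepsilon_k=\|m_k\|_2^2+\|m_{k+1}\|_2^2$ and $Y=p_k/p_{k-1}$. Locally
uniformly in $z$, formulas (\ref{an}) and (\ref{sq}) show that $a_k$ and
$a_{k+1}$ are $\frac12+O(\varepsilon_k)$, and that $p_{k-1}r_{k+1}$ and
$p_kr_{k+2}$ are $(z^2-1)^{-1}+O(\varepsilon_k)$. The right hand side of
(\ref{mix}) is $z/(z^2-1)+O(\varepsilon_k)$. We know that $Y\to\vp/2$ by
Corollary~\ref{cor:rakh}. So (\ref{mix}) becomes
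$$
Y+\frac1{4Y}=z+O(\varepsilon_k).
$$
As $\vp/2$ is a simple root of the unperturbed equation,
$Y=(\vp/2)(1+O(\varepsilon_k))$. By (\ref{block}), the product of the factors
$1+O(\varepsilon_k)$ over $n<k<l$ is bounded away from zero for large $n$.
\end{proof}

Fix a real $z>1$. Write $\vp=\vp(z)$ and $\gamma=\log(2(z^2-1))$. With
$x=\cos\theta$ we have $d\om_z=(1+2\sum_{k\ge1}\vp^{-k}\cos k\theta)\,d\om$. So
(\ref{cheb}) gives, on $[-1,1]$,
\begin{equation}
U_\om=-\log2,\qquad U_{\om_z}=\log(z-x)-\log\vp,\qquad
I(\om_z)=2\log\vp-\gamma .
\label{pot}
\end{equation}
For small real $t$, the probability measure $\sigma_t=(\om+t\om_z)/(1+t)$ has a
positive, even, analytic density in $\theta$. Let $\Phi_t$ be the increasing map
of $[-1,1]$ carrying $\om$ to $\sigma_t$. It is analytic in $(t,x)$, including
at $x=\pm1$. It has $\Phi_t'>0$, and $\Phi_0$ is the identity.

\begin{lemma}\label{lem:lower}
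Uniformly for small $t$, with $\sigma=\sigma_t$ and $\Phi=\Phi_t$,
$$
\log\frac{\tau_n(e^{-nU_\sigma}\mu)}{\tau_n^0}\ge
\frac{n^2}2\bigl(\log2+I(\sigma)\bigr)
+n\sigma(\log v)+\frac n2\,\om(\log\Phi')+o(n).
$$
\end{lemma}

\begin{proof}
Discard the singular part of $\mu$ and substitute $x_i=\Phi(y_i)$. Put
$$
\kappa(y,y')=\log\frac{\Phi(y)-\Phi(y')}{y-y'},\qquad
\Xi=\sum_i\delta_{y_i}-n\om .
$$
We have $\kappa(y,y)=\log\Phi'(y)$ and
$\int\kappa(y,y')\,d\om(y')=U_\sigma(\Phi(y))+\log2$. Expand
$\frac12\sum_{i,j}\kappa(y_i,y_j)-n\sum_iU_\sigma(\Phi(y_i))$ about $n\om$. The
terms linear in $\Xi$ cancel. By Jensen's inequality, the left hand side of the
lemma is therefore at least
$$
\frac{n^2}2\bigl(\log2+I(\sigma)\bigr)
+\rho^0_n\bigl(\log v\circ\Phi+\tfrac12\log\Phi'\bigr)
+\frac12\,\BE^0_n\iint\kappa\,d\Xi\,d\Xi .
$$
Lemma~\ref{lem:dens} evaluates the second term. The error is $o(n)$ uniformly in
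$t$, as one sees by approximating $\log v$ in $L^1(\om)$ by continuous functions.

We show that the last term is $O(1)$. The kernel $\kappa$ is analytic near
$[-1,1]^2$. By Cauchy's formula it suffices to bound the second moment of
$\int(\zeta-y)^{-1}d\Xi(y)$, locally uniformly in $\zeta\notin[-1,1]$. The
variance is bounded by Lemma~\ref{lem:fkg}. The modulus of the mean is that of
the gradient of the harmonic function
$$
\BE^0_n\log|P(\zeta)|-n\log|\vp(\zeta)/2| .
$$
This function vanishes at infinity. By (\ref{apriori}) we have
$\BE^0_n\log|P|\ge\log|p_n^0|-C$ locally uniformly, so by (\ref{leg}) the
function is locally bounded below, uniformly in $n$. The minimum principle and
Harnack's inequality then show that it is locally bounded, and so is its
gradient.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
For integers $k\ge-N$ put
$$
c_N(k)=\log\frac{\tau_{N+k}\bigl((z-x)^{-k}\mu\bigr)}{\tau_N}
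+\frac{\gamma k^2}2+Nk\log\vp+\frac k2\log N .
$$
The second difference of $c_N$ at $k$ is
$\gamma+\log(a_np_{n-1}(z)r_{n+1}(z))$, computed for the measure
$(z-x)^{-k}\mu$ and $n=N+k$. By (\ref{sq}),
$$
a_np_{n-1}(z)r_{n+1}(z)\le\frac14\int_{-1}^1\frac{dx}{(z-x)^2}=e^{-\gamma}.
$$
So $c_N$ is concave. As $c_N(0)=0$, for $1\le k\le N$ we get
\begin{equation}
\frac{c_N(k)}k\le-c_N(-1)\le-\frac{c_N(-k)}k .
\label{conc}
\end{equation}

Now let $k/N\to t$ with $|t|$ small, and put $n=N+k$. Apply
Lemma~\ref{lem:lower} with $n\sigma=N\om+k\om_z$. By (\ref{pot}),
$$
(z-x)^{-k}=2^{-N}\vp^{-k}e^{-nU_\sigma},\qquad
n^2I(\sigma)=(N^2+2Nk)\log2+k^2(2\log\vp-\gamma).
$$
By (\ref{leg}) and (\ref{ces0}), for an absolute constant $c_0$,
\begin{align*}
\log\tau_n^0&=-\frac{n^2}2\log2-\frac n2\log n+c_0n+o(n),\\
\log\tau_N&=\log\tau^0_N+N\om(\log v)+o(N).
\end{align*}
When these are substituted, the terms of order $N^2$ and $N\log N$ cancel. What
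remains is
$$
\liminf_{N\to\iy}\frac{c_N(k)}N\ge\Lambda(t)+t\,\om_z(\log v),
$$
where
$$
\Lambda(t)=c_0t+\frac{1+t}2\bigl(\om(\log\Phi_t')-\log(1+t)\bigr).
$$
The function $\Lambda$ is smooth, vanishes at $0$, and does not depend on $\mu$.

Use this bound on both sides of (\ref{conc}), at $t$ and at $-t$, and let
$t\to0$. We obtain
$$
-c_N(-1)\to\Lambda'(0)+\log D(z).
$$
Apart from terms independent of $\mu$, the number $c_N(-1)$ is
$\log(p_{N-1}(z)/\lb_{N-1})$. Subtract the same limit for Lebesgue measure, and
use $\lb_n/\lb_n^0\to D(\iy)$ from Theorem~\ref{thm:sz}. This gives
$$
\frac{p_n(z)}{p_n^0(z)}\to\frac{D(\iy)}{D(z)}\qquad\text{for all real }z>1.
$$
Lemma~\ref{lem:normal}, formula (\ref{leg}) and Vitali's theorem complete the
proof.
\end{proof}

\section{Examples}

\subsection{A weight outside the Szeg\H o class}

Let $\mu=e^{-1/|x|}dx+\mu_s$ on $[-1,1]$, where $\mu_s$ is any finite positive
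singular measure. Condition (R) holds. So the ratio asymptotics (\ref{rakh}) and
the limiting Gaussian fluctuations are the same as for Lebesgue measure. But
$\int\log v\,d\om=-\iy$, and Theorem~\ref{thm:sz} shows that the skew norms are
smaller than for Lebesgue measure: $n\,2^{4n}\tau_{2n+2}/\tau_{2n}$ tends to $0$
instead of $\pi/4$.

\subsection{Two symmetric intervals}

Let $E=[-1,-c]\cup[c,1]$ with $0<c<1$. Let $\mu$ be any even measure with
support $E$ and $v>0$ almost everywhere on $E$. In the proof of
Theorem~\ref{thm:theta}, take $N$ even and ${\bf n}^N=(N/2,N/2)$. Symmetry then
forces $u_0=u_1$.

For $\nu=(j/2+s,\,j/2-s)$ we have $\nu\cdot A\nu=-j^2\log\kappa+\al s^2$, where
$\al>0$ and $\kappa=\frac12\sqrt{1-c^2}$ is the capacity of $E$. Put
$\theta_j=\sum_{s\in\BZ+j/2}e^{-\al s^2/2}$. Formula (\ref{theta}) gives
$$
a_{2n}\to\kappa\,\theta_1^2/\theta_0^2,\qquad
a_{2n+1}\to\kappa\,\theta_0^2/\theta_1^2 .
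$$
On the other hand, (\ref{an}) and Theorem~\ref{thm:van} give
$a_n=\frac12(1-c\,m_n(0)^2)+o(1)$, and $m_{2n+1}(0)=0$ by symmetry. Therefore
$$
a_{2n+1}\to\frac12,\qquad a_{2n}\to\frac{1-c^2}2,\qquad m_{2n}(0)^2\to c .
$$
The limit of $(-1)^nm_{2n}(0)$ is
$\theta_0^{-1}\sum_{s\in\BZ}(-1)^se^{-\al s^2/2}$, which is positive by Poisson
summation. So for every such $\mu$, the number of positive eigenvalues among $2n$
has the parity of $n$ with probability tending to $(1+\sqrt c)/2$.

\end{document}
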